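# Monotone recognition on multi-valued grids in a bounded number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone binary function on the grid $\{0,\dots,m\}^n$ is to be identified by a deterministic algorithm that submits its queries in $r$ parallel rounds. We determine the worst-case number of queries, up to an absolute constant factor, for all $n\ge2$, $m\ge1$ and $r\ge2$. For $n\to\infty$ we also find exactly when the restriction to $r$ rounds costs only a factor $1+o(1)$. For $r=2$ the condition is $m=o(\sqrt n)$, and for $r\ge3$ it is $\ln(m+1)=o(n^{r-2})$. In particular, two rounds asymptotically attain Hansel's bound on the binary cube. Under these conditions $r$ rounds replace the $n+1$ rounds of the cube-split algorithm of Aslanyan and Sahakyan, and for odd $m$ the number of queries falls by a factor asymptotic to $\sqrt{m(m+2)/3}$.

*Keywords:* Monotone function; Grid; Recognition; Parallel queries

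## 1. Introduction and preliminaries

The recognition of a monotone function from its values at selected points is a common task in pattern recognition, data mining and the planning of experiments. Its worst-case complexity was found by G. Hansel [12] for the binary cube and estimated by V. Alekseev [1] for multi-valued grids. L. Aslanyan and H. Sahakyan [2] split the grid into binary cubes that can be processed in parallel, at the price of additional queries.

For an example, suppose that a process consumes $n$ resources, each available in $m+1$ amounts, and that a larger supply never turns success into failure. We wish to find all successful combinations. If a trial is slow but many trials can run side by side, then the number of trials measures the cost, and the number of consecutive batches measures the time.

This paper determines how these two quantities depend on each other. The main results, Theorems 4 and 5, give the order of the cost for every number of batches, and its asymptotic value in a wide range of parameters.

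Throughout, $n\ge2$, $m\ge1$ and $k=m+1$. The grid $\Xi=\{0,\dots,m\}^n$ is ordered componentwise. The *rank* of a vertex is $|x|=x_1+\dots+x_n$, and the vertices of one rank form a *level*. The level sizes are unimodal and symmetric about $mn/2$ [5]. A function $f:\Xi\to\{0,1\}$ is *monotone* if $x\le y$ implies $f(x)\le f(y)$.

In one *round*, an algorithm chooses a set of vertices, using the answers from earlier rounds, and receives the values of $f$ on this set. All algorithms are deterministic. Let $\phi_r=\phi_r(n,m)$ be the least worst-case total number of queries with which every monotone $f$ can be identified in at most $r$ rounds. Let $\phi=\min_r\phi_r$ be the usual Shannon complexity.

A vertex $x$ is *determined* if $x\le y$ for some $y$ answered 0, or $x\ge y$ for some $y$ answered 1. The current set of undetermined vertices is denoted by $U$.

Put
$$\sigma^2=\frac{k^2-1}{12},\qquad W=\frac{k^n}{\sigma\sqrt{2\pi n}},\qquad s_j=1+n+\dots+n^{j-1}\quad(s_0=0).$$
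Thus $W$ is the normal approximation to the size of a middle level. We have
$$\sigma\ge \frac k4,\qquad \frac{k^{n-1}}{\sqrt n}\le W\le\frac{2k^{n-1}}{\sqrt n},\qquad s_j\le2n^{j-1}.\tag{1.1}$$
Implied constants are absolute unless stated otherwise. We write $\|Y\|_p=(E|Y|^p)^{1/p}$, and $\mathrm{TV}(Y,Y')$ for the total variation distance between the laws of $Y$ and $Y'$.

Section 2 reviews earlier results. Section 3 constructs the sets to be queried. Section 4 gives the algorithm and the matching lower bounds, and Section 5 lists what remains open.

## 2. Current state of the problem

Let $M$ and $N$ be the levels of ranks $\lfloor mn/2\rfloor$ and $\lfloor mn/2\rfloor+1$.

**Theorem 1** ([12]). $\phi(n,1)=\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}$.

**Theorem 2** ([1]). $|M|+|N|\le\phi(n,m)\le|M|+\lfloor\log_2k\rfloor\,|N|$.

Hansel's algorithm treats the chains of a partition of the cube in order of length. If chains of equal length are treated together, it takes at most $n+1$ rounds. The same is then true of the cube-split algorithm A1, which runs Hansel's algorithm on disjoint binary cubes covering $\Xi$.

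**Theorem 3** ([2, Theorem 5]). *For odd $m$, the complexity of* A1 *is*
$$\Delta_{A1}=(k/2)^n\left(\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}\right).$$

Hence $\Delta_{A1}\sim4\sigma W$ as $n\to\infty$. For even $m$, [2] gives a similar sum over cubes of different dimensions.

More is known when rounds are not counted. A. Serzhantov [15] improved Alekseev's result in a special case; see also [16]. We have not seen the full texts of these two papers, and we claim no priority for statements about $\phi$ alone. N. Linial and M. Saks [13] showed that on any finite poset the complexity has the order of the logarithm of the number of monotone functions. With the enumeration in [8], this gives $\phi=\Theta(W)$. For the related search in a monotone array, [6] obtains $\frac n{n-1}k^{n-1}+O_n(k^{n-2})$ comparisons for $n\ge4$.

Rounds are well understood for $n=2$, where the problem amounts to merging two sorted lists of length $k$. R. Häggkvist and P. Hell [11] found the order $k^{1+1/(2^r-1)}$ for fixed $r$. With $k$ comparisons per round, the number of rounds has order $\log\log k$ [17,4]. Our nested sub-grids and our adversary extend ideas from these works. P. Damaschke [7] studied rounds for monotone Boolean functions with few relevant variables, where the search for those variables is an additional obstacle. We know of no earlier determination of $\phi_r$ in higher dimensions, and of no two-round version of Theorem 1.

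We end the section with the estimates of level sizes that will be needed. Let $X$ be uniform on $\Xi$ and put $Z_n=|X|-mn/2$. Since $|X_i-m/2|\le\sqrt3\,\sigma$, the distribution function of $Z_n/(\sigma\sqrt n)$ is within $O(n^{-1/2})$ of the standard normal one. This holds in the uniform norm by the Berry–Esseen theorem [9], and in the $L^1$ norm by [10, Theorem 1.1]. The latter gives
$$E|Z_n|=\sigma\sqrt{2n/\pi}\,\bigl(1+O(n^{-1/2})\bigr).\tag{2.1}$$

**Lemma 1.** (i) *A largest level, and every level within distance $\frac12\sigma\sqrt n$ of $mn/2$, has at least $W/40$ vertices.*

(ii) *As $n\to\infty$, uniformly in $m$ and $x\ge0$, every level within distance $x\sigma\sqrt n$ of $mn/2$ has at least $(e^{-x^2/2}-o(1))W$ vertices.*

**Proof.** Put $Y=Z_n/(\sigma\sqrt n)$. Then $EY^2=1$ and $EY^4\le3$. The Paley–Zygmund inequality gives $P(|Y|>\frac12)\ge\frac3{16}$, and Chebyshev's inequality gives $P(|Y|>4)\le\frac1{16}$. By symmetry, $P(\frac12<Y\le4)\ge\frac1{16}$. This event consists of at most $5.5\,\sigma\sqrt n$ levels, so one of them has at least $k^n/(88\sigma\sqrt n)\ge W/40$ vertices. Unimodality gives (i).

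For (ii), take $h=n^{-1/4}$. The event $x<Y\le x+h$ has probability $h(e^{-x^2/2}+o(1))/\sqrt{2\pi}$ and consists of at most $h\sigma\sqrt n+1$ levels. Apply unimodality again. ∎

## 3. On two splittings of the multi-valued grid

We seek small sets whose values determine most of the grid, whatever these values are. Both constructions rest on the following observation. Adjoin to $\Xi$ a new least element $\bot$ and a new greatest element $\top$.

**Lemma 2.** *Let all vertices of $S\subseteq\Xi$ be determined. Let $X^-\le X\le X^+$ be random elements with $X\in\Xi$, $X^-\in S\cup\{\bot\}$ and $X^+\in S\cup\{\top\}$. Then $P(X\in U)\le \mathrm{TV}(X^+,X^-)$.*

**Proof.** Set $f(\bot)=0$ and $f(\top)=1$. The difference $f(X^+)-f(X^-)$ is nonnegative, and it equals 1 when $X\in U$. Its expectation is at most $\mathrm{TV}(X^+,X^-)$. ∎

**Nested sub-grids.** The first splitting cuts the grid into boxes whose corners are queried. The cuts are placed more densely near the boundary. Their spacing is a discrete form of the squared-cosine density, which minimizes Fisher information on an interval (see [3]).

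**Lemma 3.** *Let $A\subseteq\{0,\dots,m\}$ and let $L$ be an integer with $2\le L\le|A|$. There is $B\subseteq A$ with $|B|=L$ such that, whenever all vertices of $B^n$ are determined,*
$$|U\cap A^n|\le\pi\sqrt n\,|A|^n/L.$$

**Proof.** Put $p_j=\frac2L\sin^2\frac{\pi j}L$ and $t_j=p_1+\dots+p_j$. Then $p_0=p_L=0$ and $0=t_0<\dots<t_{L-1}=1$. Let $\psi:[0,1]\to A$ be nondecreasing and take each value on an interval of length $1/|A|$. Choose $B$ to contain $\psi(t_0),\dots,\psi(t_{L-1})$.

Let $Y_1,\dots,Y_n$ be independent and uniform on $[0,1)$, and define $J_i$ by $t_{J_i-1}\le Y_i<t_{J_i}$. Set
$$X_i=\psi(Y_i),\qquad X_i^-=\psi(t_{J_i-1}),\qquad X_i^+=\psi(t_{J_i}).$$
Then $X$ is uniform on $A^n$, and $P(J_i=j)=p_j$.

By the Cauchy–Schwarz inequality, two laws $P,P'$ with affinity $\alpha=\sum_z\sqrt{P(z)P'(z)}$ have total variation distance at most $\sqrt{1-\alpha^2}$. Affinities multiply over independent coordinates. For $J_i$ and $J_i-1$ the affinity is
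$$\frac2L\sum_{j=0}^{L-1}\sin\frac{\pi j}L\sin\frac{\pi(j+1)}L=\cos\frac\pi L.$$
The vertices $X^+$ and $X^-$ are the images of $(J_i)$ and $(J_i-1)$ under the same map. Hence $\mathrm{TV}(X^+,X^-)\le\sqrt{1-\cos^{2n}(\pi/L)}\le\pi\sqrt n/L$, and Lemma 2 applies. ∎

**Lemma 4.** *Let $j\ge0$ be an integer, and let $a,H\ge1$ satisfy $a^{n^j}H^{s_j}\ge k$. There are $j$ rounds, with $O(n2^{-n}HW)$ queries in total, after which $|U|=O(naW)$.*

**Proof.** For $0\le i\le j$ put $h_i=2^{i+1}a^{n^i}H^{s_i}$ and $L_i=\lfloor k/h_i\rfloor$. Then $k\ge L_0\ge\dots\ge L_j=0$. Choose sets
$$\{0,\dots,m\}=A_{-1}\supseteq A_0\supseteq\dots\supseteq A_j=\varnothing,\qquad|A_i|=L_i,$$
by Lemma 3 when $L_i\ge2$, and arbitrarily otherwise. Once $A_i^n$ is determined, the undetermined fraction of $A_{i-1}^n$ is at most $2\pi\sqrt n\,h_i/k$. Indeed, $L_i\ge k/(2h_i)$ if $L_i\ge2$, and otherwise the bound exceeds 1.

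For $i=j-1,\dots,0$ in turn, query $U\cap A_i^n$. Since $s_{i+1}=ns_i+1$, this round costs at most
$$2\pi\sqrt n\,k^{n-1}h_{i+1}/h_i^n=2\pi\sqrt n\,k^{n-1}H\,2^{1-(n-1)(i+1)}.$$
At the end, $|U|\le2\pi\sqrt n\,k^{n-1}h_0$, where $h_0=2a$. Sum the geometric series and use $\sqrt n\,k^{n-1}\le nW$. ∎

**Steps inside a block.** The second splitting needs a random unit step that nearly preserves the uniform distribution. For $y\in\{0,\dots,m\}^c$ put
$$u_i(y)=(y_i+1)(m-y_i),\qquad u(y)=\sum_iu_i(y).$$
These are the familiar $\mathfrak{sl}_2$ weights on a chain (see [14]). An *up-step* moves $y$ to $y+\mathbf e_i$ with probability $u_i(y)/u(y)$. It is undefined only at $y=(m,\dots,m)$. A *down-step* is its mirror image under the reflection $y\mapsto\bar y=(m-y_1,\dots,m-y_c)$.

The sum of the probabilities of the up-steps ending at $y$ is
$$I(y)=\sum_{i:\,y_i>0}\frac{u_i(y-\mathbf e_i)}{u(y-\mathbf e_i)}.$$
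For down-steps the corresponding sum is $I(\bar y)$.

**Lemma 5.** *Let $c\ge32$ and let $y$ be uniform on $\{0,\dots,m\}^c$. Then $I=\kappa+\zeta+\eta$, where*
$$\kappa=1-k^{-c},\qquad\zeta(y)=\frac{|y|-cm/2}{c\sigma^2},\qquad E\eta=0,\qquad\|\eta\|_2=O\Bigl(\frac1{ck}\Bigr).$$

**Proof.** Put $\xi_i=2y_i-m$ and $\xi=\sum_i\xi_i$. Define
$$w=u+\frac\xi2=\sum_i\Bigl(y_i(m-y_i)+\frac m2\Bigr),\qquad\theta=\frac\xi w.$$
Then $w\ge cm/2$, $Ew=2c\sigma^2$ and $\zeta=\xi/Ew$.

The $i$th term of $I$ equals $(u_i+\xi_i)/(u+\xi_i)$ and lies in $[0,1]$. Since $u_i+\xi_i=0$ when $y_i=0$, the numerators sum to $u+\xi$. If $|\theta|\le1$, then $u\ge w/2\ge8m\ge8|\xi_i|$, and therefore
$$I=\frac{1+\theta/2}{1-\theta/2}\bigl(1+O(m/w)\bigr)=1+\theta+O(\theta^2+m/w).$$
If $|\theta|>1$, we use $0\le I\le c$. In both cases,
$$|I-1-\theta|=O(\theta^2+c\theta^4+m/w).\tag{3.1}$$

Next put $V_i=2(1+\min(y_i,m-y_i))/k$. Then $P(V_i\le z)\le z$ for $z\ge0$, so $EV_i^{-p}\le1/(1-p)$ for $0<p<1$. Moreover,
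$$w\ge\frac{mk}4\sum_iV_i\ge\frac{cmk}4\prod_iV_i^{1/c}.$$
Since $(1-16/c)^{-c}\le4^{16}$, it follows that $\|1/w\|_{16}=O(1/(ck^2))$.

Hoeffding's inequality gives $\|\xi\|_{16}=O(k\sqrt c)$ and $\|w-Ew\|_4=O(k^2\sqrt c)$. By Hölder's inequality, $\|\theta\|_8=O(1/(k\sqrt c))$. Hence the right side of (3.1) has $L^2$ norm $O(1/(ck))$. So does $\theta-\zeta=\theta(Ew-w)/Ew$.

Thus $\|I-1-\zeta\|_2=O(1/(ck))$. Finally, $EI=\kappa$ and $E\zeta=0$, and centering does not increase the $L^2$ norm. ∎

**Residue classes.** We now split the grid by weighted checksums, of the kind used in Varshamov–Tenengolts codes [18].

**Lemma 6.** *Let $d\ge1$ and $q\ge2$ be integers. Put $c=\lfloor n/(dq)\rfloor$ and $\delta=d/(k\sqrt n)$, and suppose that $c\ge32$, $k^{c-1}\ge n$ and $\delta\le1$. From any state, one round of at most $2\sqrt c\,|U|/q^d$ queries reduces the number of undetermined vertices to at most*
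$$2dW\bigl(1+O(c^{-1/2}+\delta)\bigr).$$

**Proof.** Divide the first $n'=dqc$ coordinates into blocks of size $c$, indexed by $(j,b)\in\{1,\dots,d\}\times\mathbb Z_q$. Note that $1\le n/n'\le1+1/c$. Write $x_{jb}$ for the part of $x$ in block $(j,b)$, and put
$$\chi_j(x)=\sum_{b\in\mathbb Z_q}b\,|x_{jb}|\in\mathbb Z_q.$$
The classes $S_g=\{x:\chi_j(x)=g_j\text{ for all }j\}$, $g\in\mathbb Z_q^d$, partition $\Xi$.

Fix $g$ and let $X$ be uniform on $\Xi$. Obtain $X^+$ by making, independently for each $j$, an up-step in block $(j,\,g_j-\chi_j(X))$. If one of these steps is undefined, put $X^+=\top$. Otherwise $X^+\in S_g$. Define $X^-\in S_g\cup\{\bot\}$ in the same way, by down-steps in the blocks $(j,\,\chi_j(X)-g_j)$.

Put $\varepsilon_g=\mathrm{TV}(X^+,X^-)$. This number does not depend on $f$. We estimate its average $\bar\varepsilon$ over $g$.

Take $x\in S_g$ and, for each $j$, lower a positive coordinate in some block $(j,b_j)$ by one. The resulting vertex has checksums $g_j-b_j$, so its up-steps are made in exactly these blocks. Every vertex that can move to $x$ arises in this way. Consequently, for $x\in S_g$,
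$$P(X^+=x)=\frac{q^d}{k^n}\,\Pi^+(x),\qquad\Pi^+(x)=\prod_{j=1}^d\frac1q\sum_bI(x_{jb}).$$
The same formula holds for $X^-$, with $\Pi^-(x)=\Pi^+(\bar x)$.

The functions $\Pi^\pm$ are defined on all of $\Xi$, do not depend on $g$, and have equal means. For uniform $g$, the selected blocks are independent of $X$, so $P(X^+=\top)$ is on average at most $dk^{-c}$. Summing the positive parts of the differences of the two laws gives
$$\bar\varepsilon\le dk^{-c}+\tfrac12E|\Pi^+(X)-\Pi^-(X)|.\tag{3.2}$$

By Lemma 5,
$$\Pi^\pm(X)=\prod_j(\kappa+\alpha_j^\pm),\qquad\alpha_j^\pm=\frac1q\sum_b\bigl(\pm\zeta(X_{jb})+\eta^\pm(X_{jb})\bigr),$$
where $\eta^+(y)=\eta(y)$ and $\eta^-(y)=\eta(\bar y)$. For either sign, the $\alpha_j^\pm$ are independent and centered, with variance $v=O(1/(qck^2))$. Thus $dv=O(\delta^2)$.

Expand the products. Distinct monomials in the $\alpha_j^\pm$ are orthogonal, so in each product the terms of degree at least 2 have total squared $L^2$ norm at most
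$$\sum_{i\ge2}(dv)^i/i!=O(\delta^4).$$
The constant terms cancel in $\Pi^+-\Pi^-$. The linear terms give $\kappa^{d-1}$ times
$$\frac{2d\,Z_{n'}}{n'\sigma^2}+\frac1q\sum_{j,b}(\eta^+-\eta^-)(X_{jb}),$$
where $Z_{n'}=\sum_{i\le n'}(X_i-m/2)$. The second summand has $L^2$ norm $O(\sqrt{dq}/(qck))=O(\delta/\sqrt c)$. Also $dk^{-c}\le\delta/\sqrt n$. Now (2.1) and (3.2) yield
$$\bar\varepsilon\le\frac{2d}{\sigma\sqrt{2\pi n}}\bigl(1+O(c^{-1/2}+\delta)\bigr).$$

By Markov's inequality, at least $q^d/(2\sqrt c)$ values of $g$ satisfy $\varepsilon_g\le(1+c^{-1/2})\bar\varepsilon$. The classes are disjoint, so one of these values has $|U\cap S_g|\le2\sqrt c\,|U|/q^d$. Query $U\cap S_g$. All of $S_g$ is then determined, and by Lemma 2 at most $k^n\varepsilon_g$ undetermined vertices remain. ∎

In every use of Lemma 6 below, $n$ is large, $c\ge32$ and $d=O(\ln(kn))$. Moreover, whenever $k<n^{1/4}$, the number $c$ is at least a fixed positive power of $n$. These facts imply $k^{c-1}\ge n$ and $\delta=o(1)$.

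## 4. Identification of monotone functions in rounds

**Algorithm.**
- Perform the sub-grid rounds of Lemma 4, if any.
- Perform zero, one or two residue rounds from Lemma 6.
- In the last round, query every vertex that is still undetermined.

With the parameters chosen in the proofs, this algorithm gives the upper bounds in both of the following theorems.

**Theorem 4.** *Let $n\ge2$, $m\ge1$ and $r\ge2$, and put $\mu=\dfrac{\ln k}{1+n+\dots+n^{r-1}}$. Then, with absolute implied constants,*
$$\phi_r(n,m)=\Theta(\Psi W),\qquad\Psi=1+\frac{n(e^\mu-1)}{\ln(2+1/\mu)}.$$

**Theorem 5.** *Let $n\to\infty$, with $m=m(n)\ge1$ arbitrary. Then $\phi\sim2W$. Let either $r=2$ or $r=r(n)\ge3$, and put*
$$T=k\sqrt n\quad(r=2),\qquad T=n\,k^{1/n^{r-2}}\quad(r\ge3).$$

(a) *$\phi_2\sim\phi$ if and only if $m=o(\sqrt n)$. For $r\ge3$, $\phi_r\sim\phi$ if and only if $\ln k=o(n^{r-2})$.*

(b) *If $\ln T/\ln n$ tends to a finite non-integer limit $\gamma$, then $\phi_r\sim\lceil\gamma\rceil\,\phi$.*

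(c) *If $\ln T/\ln n\to\infty$ and $\ln T=o(n)$, then $\phi_r\sim\dfrac{\ln T}{\ln(n/\ln T)}\,\phi$.*

All the lower bounds that depend on $r$ come from one adversary. For an integer $\rho\ge1$ put
$$\beta(\rho)=\sum_{i=0}^{\rho-1}\binom{n-1+i}i=\binom{n+\rho-1}n.$$
We shall use the standard estimates
$$\rho\le\beta(\rho)\le\rho^n,\qquad\ln\beta(\rho)\le\min\Bigl\{\rho\ln\frac{e(n+\rho)}\rho,\ n\ln\frac{e(n+\rho)}n\Bigr\}.\tag{4.1}$$

Given $r\ge2$ and positive integers $d,R,H$ with $R\ge2d$, define
$$\rho_{r-1}=d,\qquad\rho_{r-2}=R,\qquad\rho_{r-2-i}=2^iH\beta(\rho_{r-1-i})\quad(1\le i\le r-2).$$
Then $\rho_{j-1}\ge2\rho_j$ for all $j$, and $\sum_{j=1}^{r-2}\beta(\rho_j)/\rho_{j-1}\le1/H$. For $r=2$ we have $\rho_0=R$. For $r\ge3$, the bounds $\beta(\rho)\le\rho^n$ and $\ln2\sum_{i\ge1}i\,n^{1-i}<3$ give
$$\ln\rho_0\le n^{r-3}(\ln\beta(R)+3)+s_{r-2}\ln H.\tag{4.2}$$

**Lemma 7.** *Suppose that for every integer $\ell$ with $|\ell-mn/2|\le\rho_0$ there are at least $N_*$ vertices of rank $\ell$. Then*
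$$\phi_r\Bigl(\frac1{2d}+\frac{\beta(d)}R+\frac1H\Bigr)\ge N_*.\tag{4.3}$$
*If $d=2$ and $R\le2(n+1)$, then also*
$$\phi_r\Bigl(1+\frac2R+\frac4H\Bigr)\ge\Bigl(2+\frac R{n+1}\Bigr)N_*.\tag{4.4}$$

**Proof.** Take an optimal $r$-round algorithm. Let $\ell_0=\lfloor mn/2\rfloor$ and $\ell_j=\ell_{j-1}+\Delta_j$ for $1\le j<r$. Here the $\Delta_j$ are independent, and $\Delta_j$ is uniform on the integers of absolute value at most $\rho_{j-1}-\rho_j$. It has more than $\rho_{j-1}$ possible values.

In round $j<r$, give each previously determined query its forced value. Answer any other query $y$ by 1 if $|y|>\ell_j$, and by 0 otherwise. No vertex answered 1 then lies below a vertex answered 0, so the answers agree with some monotone function. If $Q_j$ is the expected number of queries in round $j$, it follows that $Q_1+\dots+Q_r\le\phi_r$.

Round $r$ must query every vertex $x$ that is undetermined before it. To see this, let $f_0$ be the least monotone function consistent with the answers. The functions $f_0(y)\vee[y>x]$ and $f_0(y)\vee[y\ge x]$ are both monotone and consistent, and they differ only at $x$.

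Fix $t\in\{-d+1,\dots,d\}$ and consider the level $\ell=\ell_{r-1}+t$. For $0\le j<r$ we have
$$-\rho_j+1\le\ell-\ell_j\le\rho_j.$$
In particular, this level has at least $N_*$ vertices. A vertex $x$ on it is determined before round $r$ only if some query $y$ of some round $j<r$ satisfies
$$x\le y,\ \ |y|\le\ell_j\qquad\text{or}\qquad x\ge y,\ \ |y|>\ell_j.\tag{4.5}$$

Condition on all increments except $\Delta_j$. This fixes the queries of round $j$ and the difference $\ell-\ell_j$. If $\ell\le\ell_j$, only the first alternative in (4.5) is possible, and $i=|y|-\ell$ lies in $[0,\ell_j-\ell]$. If $\ell>\ell_j$, only the second is possible, and $i=\ell-|y|$ lies in $[0,\ell-\ell_j-1]$.

In either case $0\le i<\rho_j$. For a given $y$, each value of $i$ arises from at most one value of $\Delta_j$ and accounts for at most $\binom{n-1+i}i$ vertices $x$. So $y$ accounts for at most $\beta(\rho_j)/\rho_{j-1}$ vertices in expectation. The expected number of undetermined vertices on level $\ell$ is therefore at least
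$$z=N_*-\beta(d)\,Q_{r-1}/R-\phi_r/H.$$
Summing over $t$ gives $\phi_r\ge Q_r\ge2dz$, which proves (4.3).

Now let $d=2$, so that $\beta(d)=n+1$. For $t\in\{0,1\}$ and $j=r-1$, only $i=0$ occurs. Each of these two levels thus contributes at least $N_*-\phi_r/R-\phi_r/H$ to $Q_r$. The other two levels together contribute at least
$$2\max(z,0)\ge\frac{Rz}{n+1}\ge\frac{RN_*}{n+1}-Q_{r-1}-\frac{2\phi_r}H.$$
Since $Q_{r-1}+Q_r\le\phi_r$, we obtain (4.4). ∎

**Proof of Theorem 4.** Write $\Lambda=\ln(2+1/\mu)$.

*Upper bound.* Lemma 4 with $j=r-1$ and $a=H=e^\mu$, followed by the last round, gives $\phi_r=O(ne^\mu W)$. This is $O(\Psi W)$ when $\nu=\min(n,1/\mu)$ is bounded. So assume that $\nu$ exceeds a large absolute constant. Then
$$1+n\mu/\Lambda\le\Psi\le1+2n\mu.$$

Apply Lemma 4 with $j=r-2$, $H=1$ and $a=k^{1/n^{r-2}}\le e^{2n\mu}$. It uses $O(W)$ queries and leaves $|U|=O(naW)$. Next apply Lemma 6 with
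$$d=\lceil24\Psi\rceil,\qquad q=\lfloor\sqrt{n/d}\rfloor.$$
We have $d\le75n/\nu$, so $c\ge q\ge\nu^{1/3}\ge32$. Since $n\mu\le\ln k$, we also have $d=O(\ln k)$, and $c\ge n^{1/3}$ if $k<n^{1/4}$.

We claim that
$$d\ln q\ge8\Psi\ln\nu\ge2\ln n+2n\mu.$$
The first inequality is immediate. If $\nu=n$, the second follows from $n\mu\le1$. If $\nu=1/\mu$, it follows from $\Lambda\le2\ln\nu$ and $\ln n\le\ln\nu+n\mu$.

Thus $q^d\ge n^2a$, and the residue round costs $O(W)$. The last round costs $O(dW)=O(\Psi W)$.

*Lower bound.* For $d\ge1$ take $R=2d\beta(d)$ and $H=2d$. By (4.1) and (4.2), or directly if $r=2$,
$$\ln\rho_0\le n^{r-2}(\ln\beta(d)+3)+s_{r-1}\ln(2d).$$
Suppose that
$$n^{r-2}(\ln\beta(d)+6)+s_{r-1}\ln(2d)\le\mu s_r=\ln k.\tag{4.6}$$
Then $\rho_0\le k/8\le\frac12\sigma\sqrt n$, and Lemma 1(i) and (4.3) give $\phi_r\ge dW/60$. It remains to choose $d$.

If $\mu\ge7$, take $d=\lfloor ne^{\mu-7}\rfloor\ge n$, which has the order of $\Psi$. Then $\ln\beta(d)\le n(\mu-5)$ and $\ln(2d)\le\mu+\ln n$. The left side of (4.6) is at most
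$$\mu s_r+n^{r-2}(6-5n+2\ln n)\le\mu s_r.$$

If $\mu<7$, take $d=\lfloor n\mu/(200\Lambda)\rfloor$, so that $\Psi=O(d+1)$. For $d=0$, Theorem 2 and Lemma 1(i) suffice. For $d\ge1$, put $F=d\ln(e(1+n/d))$. Each of $\ln\beta(d)$, $\ln(2d)$ and 1 is at most $F$, so the left side of (4.6) is at most $9Fn^{r-2}$. Since $F$ increases with $d$ and $\Lambda\ge\ln2$,
$$F\le\frac{n\mu}{200\Lambda}\ln\bigl(e(1+200\Lambda/\mu)\bigr)\le\frac{n\mu\,(7+2\Lambda)}{200\Lambda}\le\frac{n\mu}9.$$
This proves (4.6). ∎

**Proof of Theorem 5.** In this proof, implied constants may depend on $\gamma$ and on the fixed auxiliary numbers $\epsilon,\tau$. Theorem 2 and Lemma 1(ii) give $\phi_r\ge\phi\ge(2-o(1))W$.

*Sufficiency in* (a). We first show that if $|U|\le tW$ with $1\le t=o(n)$, then two more rounds finish the recognition with at most $(2+o(1))W$ queries. By (1.1) we may assume that $t\le k\sqrt n$. Apply Lemma 6 with $d=1$ and $q=\lceil\sqrt{nt}\rceil$. Here $c\sim\sqrt{n/t}\to\infty$, and $c\ge n^{1/9}$ if $k<n^{1/4}$. The round costs at most $2(t/n)^{1/4}W=o(W)$. It leaves at most $(2+o(1))W$ vertices for the last round.

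If $m=o(\sqrt n)$, this applies from the start, with $t=k\sqrt n$.

Let $r\ge3$ and $\ln k=o(n^{r-2})$. Use Lemma 4 with $j=r-3$, $H=1$ and $a=k^{1/n^{r-3}}=e^{o(n)}$. Then use Lemma 6 with $q=2$ and $d=\lceil\log_2(n^2a)\rceil=o(n)$. These $r-2$ rounds cost $o(W)$ and leave $|U|=O(dW)$, so two more rounds finish as above.

For any $m(n)$ the condition $\ln k=o(n^{r-2})$ holds if $r(n)$ is large enough. Hence $\phi\sim2W$.

*Necessity in* (a). Apply (4.4) with $H=n$ and $R=\lceil\tau n\rceil$, where $\tau\in(0,1)$ is a small constant.

If $r=2$ and $k\ge\epsilon\sqrt n$ along a subsequence, then $\rho_0/(\sigma\sqrt n)\le4\tau/\epsilon+o(1)$ there. Lemma 1(ii) gives
$$\limsup\phi_2/W\ge(2+\tau)\,e^{-8\tau^2/\epsilon^2},$$
which exceeds 2 for small $\tau$.

If $r\ge3$ and $\ln k\ge\epsilon n^{r-2}$ along a subsequence, then (4.1) and (4.2) give, for small $\tau$,
$$\ln\rho_0\le n^{r-2}\bigl(\tau\ln(e(1+1/\tau))+o(1)\bigr)\le\ln k.$$
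So $\rho_0=o(\sigma\sqrt n)$, and $\limsup\phi_r/W\ge2+\tau$.

*Upper bounds in* (b) *and* (c). After $r-2$ rounds costing $o(W)$ we can have $|U|=O(TW)$. For $r=2$ this is (1.1). For $r\ge3$ it is Lemma 4 with $H=1$ and $a=T/n$. Fix a small $\epsilon>0$ and apply Lemma 6 with $q=\lfloor(n/d)^{1-\epsilon}\rfloor$ and the following $d$. In both cases $c\sim(n/d)^\epsilon\to\infty$.

In (b), take $d=\lceil\gamma\rceil$. The round costs at most $n^{\gamma+\epsilon/2-(1-\epsilon)d+o(1)}W$, which is $o(W)$ for small $\epsilon$.

In (c), put $D=\ln T/\ln(n/\ln T)$. Then $D\to\infty$, $D=o(n)$ and $D\ln(n/D)\sim\ln T$. Also $k\ge T/n\ge n$. Take $d=\lceil(1+3\epsilon)D\rceil$. Now
$$d\ln q\sim(1+3\epsilon)(1-\epsilon)\ln T,\qquad\ln(\sqrt c\,T)\sim\ln T,$$
so the round again costs $o(W)$.

In both cases the last round costs at most $(2+o(1))dW$. In (c), let $\epsilon\to0$.

*Lower bounds in* (b) *and* (c). Take $H=n$ and $R=\lfloor Tn^{-\epsilon}\rfloor$. For $r=2$ we have $\rho_0=R=o(\sigma\sqrt n)$. For $r\ge3$ the limit of $\ln T/\ln n$ exceeds 1, so $R\ge n$ if $\epsilon$ is small. Then (4.1) gives
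$$\ln\beta(R)\le n\bigl(n^{2-r}\ln k-\epsilon\ln n+2\bigr),$$
and (4.2) gives $\rho_0\le k$ for large $n$. In either case Lemma 1(ii) allows $N_*=(1-o(1))W$.

In (b), take $d=\lceil\gamma\rceil$ and $\epsilon<\gamma-d+1$. Then $\beta(d)=O(n^{d-1})=o(R)$.

In (c), take $d=\lfloor(1-\epsilon)D\rfloor$. By (4.1), $\beta(d)\le T^{1-\epsilon+o(1)}=o(R/n)$.

In both cases $R\ge2d$ and $\beta(d)/R+1/H=o(1/d)$. So (4.3) gives $\phi_r\ge(2-o(1))dW$. In (c), let $\epsilon\to0$. ∎

For fixed $n$, Theorem 4 reads
$$\phi_r=\Theta_n\bigl(k^{\,n-1+1/(1+n+\dots+n^{r-1})}\bigr).$$
The case $n=2$ is the merging bound of [11].

The theorem also gives the number of rounds needed for $O(W)$ queries. If $r\ge2+\log_n\log_2k$, then $n\mu\le1$ and $\Psi=O(1)$. Conversely, $\Psi=O(1)$ forces $\mu=O(1)$, so that $\ln k=O(n^{r-1})$. The required number of rounds is thus $\log_n\log_2k+O(1)$.

## 5. Concluding remarks

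For odd $m$ and $n\to\infty$, the cube-split algorithm exceeds the Shannon complexity by the factor $\Delta_{A1}/\phi\sim2\sigma=\sqrt{m(m+2)/3}$. Theorem 5 removes this factor with two rounds when $m=o(\sqrt n)$, and with three rounds when $m=e^{o(n)}$. Neither range can be enlarged. One practical difference is that the cubes of [2] need no communication until the end, whereas the present algorithm pools its answers after each round. We have counted only queries and rounds, and have not optimized the computation between rounds.

Outside the cases of Theorem 5, the order of $\phi_r$ is given by Theorem 4, but we have not determined its leading constant. Nor do our results give the least $r$ for which $\phi_r$ equals $\phi$ exactly, even on the binary cube. The lower bounds are proved for deterministic algorithms only.

## References

[1] V. B. Alekseev, On deciphering of some classes of monotone many-valued functions, Zh. Vychisl. Mat. Mat. Fiz. 16 (1976) 189–198.

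[2] L. Aslanyan, H. Sahakyan, The splitting technique in monotone recognition, Discrete Appl. Math. 216 (2017) 502–512.

[3] P. J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, Ann. Statist. 9 (1981) 1301–1309.

[4] A. Borodin, J. E. Hopcroft, Routing, merging, and sorting on parallel models of computation, J. Comput. System Sci. 30 (1985) 130–145.

[5] N. G. de Bruijn, C. van Ebbenhorst Tengbergen, D. Kruyswijk, On the set of divisors of a number, Nieuw Arch. Wiskunde 23 (1951) 191–193.

[6] Y. Cheng, X. Sun, Y. L. Yin, Searching monotone multi-dimensional arrays, arXiv:cs/0504026.

[7] P. Damaschke, On parallel attribute-efficient learning, J. Comput. System Sci. 67 (2003) 46–62.

[8] V. Falgas-Ravry, E. Räty, I. Tomon, Dedekind's problem in the hypergrid, arXiv:2310.12946.

[9] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, second ed., Wiley, 1971.

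[10] L. Goldstein, Bounds on the constant in the mean central limit theorem, Ann. Probab. 38 (2010) 1672–1689.

[11] R. Häggkvist, P. Hell, Sorting and merging in rounds, SIAM J. Algebraic Discrete Methods 3 (1982) 465–473.

[12] G. Hansel, Sur le nombre des fonctions booléennes monotones de n variables, C. R. Acad. Sci. Paris 262 (1966) 1088–1090.

[13] N. Linial, M. Saks, Every poset has a central element, J. Combin. Theory Ser. A 40 (1985) 195–210.

[14] R. A. Proctor, Representations of sl(2,C) on posets and the Sperner property, SIAM J. Algebraic Discrete Methods 3 (1982) 275–280.

[15] A. V. Serzhantov, Optimal decoding algorithm for certain classes of monotone functions, Zh. Vychisl. Mat. Mat. Fiz. 23 (1983) 206–212.

[16] A. V. Serzhantov, An optimal algorithm for deciphering monotonic functions, Dokl. Akad. Nauk SSSR 277 (1984) 304–307.

[17] L. G. Valiant, Parallelism in comparison problems, SIAM J. Comput. 4 (1975) 348–355.

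[18] R. R. Varshamov, G. M. Tenengolts, Codes which correct single asymmetric errors, Avtomat. i Telemekh. 26 (1965) 288–292.
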